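# Decodability of the Mahdavifar–Vardy Strongly Secure Polar Code over Binary Symmetric Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly secure polar code of Mahdavifar and Vardy sends random bits on a set $\mathbf X$ of bit-channels that are neither reliable for Bob nor useless to Eve. Chen *et al.* use this code to carry authentication tags, and infer its reliability from the small size of $\mathbf X$ in simulations. We ask how $\mathbf X$ grows and whether it costs Bob the tag. Fix crossover probabilities $0<p<q<1/2$ for Bob and Eve, and use the reliability threshold $2^{-n^\beta}/n$ and the secrecy threshold $2^{-n^\gamma}$, with fixed $\beta,\gamma\in(0,1/2)$. We prove that
$$|\mathbf X|=\Theta\big(n^{h(\max\{\beta,\gamma\})}/\sqrt{\log n}\big),$$
where $h$ is the binary entropy function. For a uniform tag that fills the information set, successive cancellation decoding fails with probability tending to one for all these parameters. If $\gamma>\max\{\beta,0.43\}$, so does *every* decoder. The same holds when $h(q)<2h(p)$ and $\beta=\gamma$ is close enough to $1/2$. In contrast, optimal decoding is reliable if $h(\gamma)<\beta$, or if $\gamma$ is below a positive constant depending on $p$ and $q$.

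## I. Introduction

An authentication protocol must reject forged messages and accept honest ones. Over a wiretap channel, both goals can be pursued by hashing the message with a shared key and sending the resulting tag with a secure channel code. Chen *et al.* [1] develop this framework for authenticating many messages with one key. The secrecy of the code protects the key, and its reliability ensures that honest messages are accepted.

For the binary symmetric wiretap channel (BSWC), they use the strongly secure polar code of Mahdavifar and Vardy [2]. This code randomizes every bit-channel that is not almost useless to Eve. A set $\mathbf X$ of these bit-channels is unreliable for Bob, and for this reason reliability is proved in [2] only for a noiseless main channel. The authors of [2] expected a more elaborate decoder to work in practice. In [1], $|\mathbf X|$ is plotted against the code length, found to be small, and taken as evidence of reliability.

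This plot raises two questions. What law does it follow, and can Bob afford the bits it counts? Our contributions are listed below. They are asymptotic in the code length $n$, with $0<p<q<1/2$ and $\beta,\gamma\in(0,1/2)$ fixed. The decoding results concern a uniform tag that fills the information set.

- We determine $|\mathbf X|$ up to a constant factor (Theorem 1). The exponent does not depend on the channels. For the choice $\beta=\gamma=0.1$ of [1], the order is $n^{0.468\ldots}/\sqrt{\log n}$.
- Successive cancellation (SC) decoding, including the decoder specified in [1], returns a wrong tag with probability tending to one (Theorem 2).
- If $\gamma>\max\{\beta,0.43\}$, or if $h(q)<2h(p)$ and $\beta=\gamma$ is near $1/2$, no decoder recovers the tag. Bob's uncertainty about it is $\Theta(|\mathbf X|)$ bits (Theorem 3).
- Some restriction of this kind is necessary. Optimal decoding succeeds if $h(\gamma)<\beta$ or if $\gamma$ is small enough (Theorem 4).

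Section II reviews related work, and Sections III and IV give the preliminaries and the model. Section V counts $\mathbf X$. Sections VI and VII treat SC and optimal decoding. Section VIII returns to authentication, and Section IX concludes.

## II. Related Work

### A. Strongly Secure Polar Codes

Mahdavifar and Vardy [2] showed that $\mathbf X$ is a vanishing fraction of the indices. Şaşoğlu and Vardy [3] avoided the difficulty by chaining blocks, so that the bits on $\mathbf X$ are delivered in advance. Gulcu and Barg [4] extended chaining to general wiretap channels. Renes, Sutter and Hassani [5] gave criteria for the polarized sets of two channels to be aligned. Recent work on single-block polar secrecy codes bounds their leakage at finite length [6], [7]. To our knowledge, neither the order of $|\mathbf X|$ nor a converse for the unmodified code of [2] was known.

### B. Polarization Speed and Thresholds

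The link between row weight and reliability is studied in [9]. We use the polarization bound of Mondelli, Hassani and Urbanke [10]. The entropy exponent for a single channel appears in Wang and Duursma [11], and Lemma 2 is a form of their bound. Ordentlich and Roth [12] proved that all bit-channels of the erasure channel have sharp thresholds.

Several proof ideas also come from earlier work. Combining an identity for the minimum mean-square error (MMSE) with the Efron–Stein inequality follows Reeves and Pfister [13]. Propagating a comparison of two channels down the polarization tree follows [5]. Passing from bit errors to block errors through codeword weights is in the spirit of [14], [15], and Lemma 3 is an area-theorem argument [16].

## III. Preliminaries

**Notations.** The symbol $\log$ denotes the binary logarithm, and $n=2^m$. We write $|x|$ for the Hamming weight of a binary vector and $|w|$ for the length of a word. The letters $K$ and $c$ denote positive constants, independent of $n$, whose values may change. For $\alpha\in(0,1/2)$, put
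$$N_\alpha=\binom m{\lfloor\alpha m\rfloor}=\Theta\big(n^{h(\alpha)}/\sqrt{\log n}\big).$$
Shifting either argument of this binomial coefficient by $O(1)$, or summing over all smaller lower arguments, preserves its order.

### A. Polar Codes

Let $U$ be a binary-input memoryless symmetric (BMS) channel that is neither perfect nor useless. Write its inputs as $\pm1$. For its output $Y$, let
$$\Delta=\frac{U(Y|1)-U(Y|-1)}{U(Y|1)+U(Y|-1)},\qquad \xi=\Delta^2 .$$
The Bhattacharyya parameter is $Z(U)=\mathbb E\sqrt{1-\xi}$, the MMSE is $M(U)=\mathbb E(1-\xi)$, and the capacity is $C(U)$. They satisfy
$$Z^2\le M\le 1-C\le Z,\qquad C\ge(1-M)/2. \tag{1}$$

Arıkan's transforms $U\mapsto U^\pm$ preserve degradation and average capacity [8]. The channel $U^-$ is degraded from $U$, and $U$ is degraded from $U^+$. With $\xi_1,\xi_2$ independent copies of $\xi$,
$$\begin{aligned}Z(U^+)&=Z^2,& Z(U^-)&\le 2Z-Z^2,\\ M(U^+)&=\mathbb E\frac{(1-\xi_1)(1-\xi_2)}{1-\xi_1\xi_2}\ge M^2,& M(U^-)&=2M-M^2.\end{aligned}\tag{2}$$

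We index the bit-channels $U^w$ by words $w\in\{-,+\}^m$, whose letters are applied from left to right. The decoding order is lexicographic, with $-$ first. Let $P(w)$ and $Q(w)$ count the plus and minus signs of $w$. Row $w$ of the polar transform is the monomial $\prod_{j:w_j=-}z_j$ on $\mathbb F_2^m$ [17]. Passing to a divisor changes minus signs to plus signs, and so upgrades the bit-channel.

Define
$$a(U)=-\log Z(U),\qquad b(U)=-\log(1-M(U)).$$
By (1), these cannot both exceed $1$. By (2), a plus step doubles $a$ and lowers $b$ by at most $1$. A minus step doubles $b$ and lowers $a$ by at most $1$.

For a word $v$, let $g_i$ count the minus signs preceded by exactly $i$ plus signs, and put $\rho_+(v)=\sum_i2^{-i}g_i$. Define $\rho_-(v)$ with the signs exchanged, and let $\rho(v)=\max\{\rho_+(v),\rho_-(v)\}\le|v|$. Induction gives
$$\begin{aligned}2^{P(v)}(a(U)-\rho(v))&\le a(U^v)\le 2^{P(v)}a(U),\\ 2^{Q(v)}(b(U)-\rho(v))&\le b(U^v)\le 2^{Q(v)}b(U).\end{aligned}\tag{3}$$

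**Lemma 1.** *Let $v$ be uniform among the words with prescribed $P(v)$ and $Q(v)$, both at least $\alpha|v|>0$. Then $\mathbb E\exp(\alpha\rho(v)/4)\le K_\alpha$, where $K_\alpha$ depends only on $\alpha$.*

*Proof.* The variables $g_0,\dots,g_{P(v)}$ are exchangeable, and $\Pr[g_0\ge t]\le(1-\alpha)^t$. Since $\sum_i2^{-i-1}\le1$, convexity gives
$$\mathbb E\exp(\alpha\rho_+/4)\le\mathbb E\exp(\alpha g_0/2)\le\sum_{t\ge0}\exp(-\alpha t/2).$$
The same bound holds for $\rho_-$. ∎

### B. Speed of Polarization

For two channels, let
$$\nu_{U,U'}(k,D)=\#\{u\in\{-,+\}^k:\ a(U^u)\le D,\ b(U'^u)\le D\}.$$
The proof of [10, Theorem 2] constructs a bounded function $\phi(z)\ge cz(1-z)$ such that, for every BMS channel,
$$\phi(Z(U^+))+\phi(Z(U^-))\le2^{1-1/4.714}\,\phi(Z(U)).$$
If $a,b\le D$, then $Z(1-Z)\ge2^{-D-2}$ by (1). Hence, with an absolute constant $K$,
$$\nu_{U,U}(k,D)\le K\,2^D\,1.73^k. \tag{4}$$

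**Lemma 2.** *For $0.43\le\alpha<1/2$, uniformly in $U$, we have $\nu_{U,U}(m,2^{\alpha m})\le2^{(h(\alpha)+o(1))m}$.*

*Proof.* Fix $D\ge2$, and call a word central if $a,b\le D$ there. After the last central prefix of a word, or from the start if there is none, the same one of $a,b$ stays above $D$. Call it $x$. Put
$$s=\log\frac{1-\alpha}{\alpha},\qquad \lambda=\frac{(1-1/D)^{-s}}{1-\alpha}>1.73 .$$
For $x>D$ we have $(2x)^{-s}+(x-1)^{-s}\le\lambda x^{-s}$. Thus a word with $x>D$ has at most $2^{s\alpha m}\lambda^j$ extensions by $j$ letters along which $x$ stays above $D$ and ends at most $2^{\alpha m}$. Summing over last central prefixes with (4) gives $O_D(m\,2^{s\alpha m}\lambda^m)$. Finally, $s\alpha-\log(1-\alpha)=h(\alpha)$, and $D$ is arbitrary. ∎

### C. Linear Codes over the BSC

Let $\mathcal C(\mathbf I)$ be the code spanned by the rows in $\mathbf I$. Let $X^n$ be uniform in this code, and let $Y^n$ be its output from BSC$(p)$. Put $H_p(\mathbf I)=H(X^n|Y^n)$. This entropy is the same for every coset of the code, so the chain rule gives
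$$H_p(\mathbf I)\le\sum_{w\in\mathbf I}\big(1-C(\mathrm{BSC}(p)^w)\big). \tag{5}$$
Draw $\tilde X^n$ afresh from the posterior given $Y^n$. We call $E=X^n\oplus\tilde X^n$ the *sampling error* of the code.

**Lemma 3.** *If $0<p<p+\varepsilon\le1/2$, then $\mathbb E|E|\le H_{p+\varepsilon}(\mathbf I)/\big(2\varepsilon(1-h(p))\big)$.*

*Proof.* Let $Y(t)$ be $Y^n$ with each symbol erased independently with probability $t$, and put $f(t)=H(X^n|Y(t))$. By degradation, $f(2\varepsilon)\le H_{p+\varepsilon}(\mathbf I)$. Writing $\sim i$ for omission of coordinate $i$,
$$f'(t)=\sum_i\big(H(Y_i|Y_{\sim i}(t))-h(p)\big)\ge\sum_iI(X_i;Y_i|Y_{\sim i}).$$
Let $\pi=\Pr[X_i=1|Y_{\sim i}]$. By concavity of mutual information in the input law, the $i$th term is at least $2(1-h(p))\,\mathbb E\min\{\pi,1-\pi\}$. Also $\Pr[E_i=1]=2\,\mathbb E\operatorname{Var}(X_i|Y^n)\le2\,\mathbb E[\pi(1-\pi)]$. Integrate over $[0,2\varepsilon]$. ∎

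We also use the standard strong converse. Suppose a uniform $k$-bit string is encoded, possibly at random, into $\ell$ uses of a BSC of capacity $C$. For every $t>0$, a decoder's list of size $L$ contains the string with probability at most
$$K\ell C/t^2+L\,2^{\ell C+t-k}, \tag{6}$$
where $K$ is absolute. The first term is Chebyshev's bound for the information density, whose variance is $O(\ell C)$.

## IV. System Model

### A. Coding Scheme

Fix $0<p<q<1/2$ and $\beta,\gamma\in(0,1/2)$. Bob's channel is $V=\mathrm{BSC}(p)$, and Eve's is $W=\mathrm{BSC}(q)$. Define
$$\mathbf G=\{w:Z(V^w)<2^{-n^\beta}/n\},\qquad \mathbf R=\{w:C(W^w)>2^{-n^\gamma}\},$$
$$\mathbf A=\mathbf G\setminus\mathbf R,\qquad \mathbf X=\mathbf R\setminus\mathbf G,\qquad \mathbf F=\mathbf G\cup\mathbf R.$$
The secrecy threshold is printed in [1] as $2^{n^{-\gamma}}$, which exceeds one. We read it as $2^{-n^\gamma}$.

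Alice puts a uniform tag $S\in\{0,1\}^{|\mathbf A|}$ on $\mathbf A$, independent uniform bits on $\mathbf R$, and zeros elsewhere. Eve's information about $S$ is at most $n2^{-n^\gamma}$ [2].

Both $\mathbf G$ and $\mathbf R$ are closed under taking divisors. By (1) and (3), there is an integer $c_0=c_0(p,q)\geq0$ such that, for large $n$,
$$\begin{aligned}Q(w)\le\gamma m-c_0&\ \Rightarrow\ w\in\mathbf R\ \Rightarrow\ b(W^w)<n^\gamma,\\ P(w)\le\beta m-c_0&\ \Rightarrow\ w\notin\mathbf G\ \Rightarrow\ a(V^w)\le2n^\beta.\end{aligned}\tag{7}$$

We will also use the intermediate channel $V'=\mathrm{BSC}(p')$, where $p'=(p+q)/2$. Replacing $V$ by $V'$ leaves $\mathbf R$ unchanged.

### B. Decoder Model

A *decoder* is any map from Bob's output $Y^n$ to an estimate $\hat S$. An *SC decoder* computes log-likelihood ratios (LLRs) by Arıkan's recursion and sets the bits outside $\mathbf F$ to zero. It decides every other bit by any rule, possibly randomized, that depends only on that bit's LLR and on earlier decisions.

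This covers the usual SC decoder for $\mathcal C(\mathbf F)$. It also covers the SC decoder for $\mathcal C(\mathbf G)$, which is the one specified in [1].

## V. Size of the Set X

### A. Size Theorem

**Theorem 1.** *In the model of Section IV,*
$$|\mathbf X|=\Theta\big(N_{\max\{\beta,\gamma\}}\big),\qquad \sum_{w\in\mathbf R}\big(1-C(V^w)\big)=\Theta(N_\gamma).$$

A single channel has many unpolarized bit-channels. These do not determine the exponent in Theorem 1, because very few words leave both $a(V^w)$ and $b(W^w)$ small. We prove this first.

### B. Separation of the Two Channels

**Proposition 1.** *There are $K,c>0$, depending only on $p$ and $q$, such that for all $k\geq0$, all $D\ge1$ and all words $w$,*
$$\nu_{V,W}(k,D)\le(k+2)^{K\log(2D)}, \tag{8}$$
$$Z(V^w)\le K\,b(W^w)^{1+c}\,2^{-cQ(w)}. \tag{9}$$

*Proof.* Parametrize the BSCs between $V$ and $W$ as $U_\vartheta$, where $\vartheta=\ln((1-\xi)/\xi)$. A dot denotes $d/d\vartheta$.

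**Step 1: MMSE identities.** Send $T\in\{\pm1\}$, with $(\mathbb ET)^2=s<1$, through $U$, and let $\hat T=\mathbb E[T|Y]$. Bayes' rule gives
$$\mathbb E(T-\hat T)^2=(1-s)M_s,\qquad M_s=M_s(U)=\mathbb E\frac{1-\xi}{1-s\xi}.$$
Moreover, $\operatorname{Var}\hat T=(1-s)(1-M_s)$, and $\mathbb E[\hat T|T]$ is affine in $T$ with slope $1-M_s$. Hence
$$\mathbb E\operatorname{Var}(\hat T|T)=(1-s)M_s(1-M_s). \tag{10}$$

Now let $T$ be a function of several inputs $X=(X_i)$, observed as $Y=(Y_i)$ through independent copies of $U$. Put $\Phi=\mathbb E(T-\hat T)^2$. Given $Y_{\sim i}$, write
$$\mathbb E[T|X_i,Y_{\sim i}]=A_i+B_iX_i,\qquad s_i=\mathbb E[X_i|Y_{\sim i}]^2,\qquad \pi_i=B_i^2(1-s_i).$$
Then $\hat T=A_i+B_i\,\mathbb E[X_i|Y]$. It follows that
$$\begin{aligned}\Phi&=\mathbb E\operatorname{Var}(T|X_i,Y_{\sim i})+\mathbb E[\pi_iM_{s_i}],\\ \dot\Phi&=\sum_i\mathbb E[\pi_i\dot M_{s_i}],\\ \mathbb E\operatorname{Var}(\hat T|X,Y_{\sim i})&=\mathbb E[\pi_iM_{s_i}(1-M_{s_i})].\end{aligned}\tag{11}$$
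The second line comes from the first by varying one copy of $U$ at a time.

**Step 2: Bounds on the derivative.** We claim that for the channel $U_\vartheta^w$ and all $s\in[0,1)$,
$$\Lambda(w)\,M_s(1-M_s)\le\dot M_s\le2^{P(w)}M_s. \tag{12}$$
Here $\Lambda(w)=\prod_u(1-M(U_\vartheta^u)/8)^{-1}$, where $u$ ranges over the prefixes that are followed in $w$ by a minus sign.

For the empty word, $\dot M_s=M_s(1-M_s)$. For the induction step, apply (11) with two inputs. A plus step has $X_1=X_2=T$. A minus step has $X_1X_2=T$, with $X_2$ uniform and independent of $T$. In both cases $\Phi=(1-s)M_s(U^\pm)$, and the law of $\hat T$ given $X$ depends only on $T$.

For the upper bound, we always have $\mathbb E[\pi_iM_{s_i}]\le\Phi$. In a minus step this quantity equals $\Phi-(1-s)M_s(U)$. It is then at most $\Phi/2$, because
$$\frac{1-\xi_1\xi_2}{1-s\xi_1\xi_2}\le\frac{1-\xi_1}{1-s\xi_1}+\frac{1-\xi_2}{1-s\xi_2}.$$

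For the lower bound, condition on $X$, and let $\mathbb E_i$ and $\operatorname{Var}_i$ act on $Y_i$. In view of (10) and (11), the Efron–Stein inequality
$$\operatorname{Var}\hat T\le\mathbb E\operatorname{Var}_1\hat T+\mathbb E\operatorname{Var}_2\hat T$$
settles a plus step.

In a minus step, $\hat T$ is an increasing function of $\Delta_1\Delta_2$. So the difference $\Gamma=\hat T(\Delta_1,\Delta_2)-\hat T(\Delta_1,\Delta_2')$ has the sign of $\Delta_1(\Delta_2-\Delta_2')$. The optimal error probability of $U$ is at least $M(U)/4$, so each strict sign of $\Delta_1$ has probability at most $\kappa=1-M(U)/4$.

Applying Cauchy–Schwarz to the positive and negative parts of $\Gamma$ gives $(\mathbb E_1\Gamma)^2\le\kappa\,\mathbb E_1\Gamma^2$. Thus $\operatorname{Var}_2\mathbb E_1\hat T\le\kappa\,\mathbb E\operatorname{Var}_2\hat T$, and likewise with the indices exchanged. Averaging the two decompositions of the total variance improves Efron–Stein by the factor $(1+\kappa)/2=1-M(U)/8$. This proves (12).

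**Step 3: A power inequality.** Apply (11) to the $n$ BSC inputs. Take $X$ uniform in the span of row $w$ and all later rows, and let $T$ be the coefficient of row $w$, written as $\pm1$. By linearity, $f=1-T\hat T$ depends only on the noise. With $M=M(U_\vartheta^w)$, we have $\mathbb Ef^2=M$ and $\dot M=\sum_i\mathbb E\operatorname{Var}_if$.

The logarithmic Sobolev inequality for biased bits [18, Theorem 5.2] now gives
$$\mathbb E[f^2\ln f^2]-M\ln M\le K\dot M,$$
uniformly for crossover probabilities in $[p,q]$. Given $|\hat T|=d$, the conditional mean of $f^2\ln f^2$ is
$$(1-d^2)\big[(1-d)\ln(1-d)+(1+d)\ln(1+d)\big]\ge0 .$$
So $\dot M\ge M\ln(1/M)/K$. Integrating yields
$$M(V^w)\le M(W^w)^{1+c}. \tag{13}$$

**Step 4: Comparison of $Z$ and $M$ after a plus step.** Let $F(t)=\Pr[1-\xi>t]$ for a channel $U$. By (2),
$$M(U^+)\ge\tfrac12\mathbb E\min\{1-\xi_1,1-\xi_2\}=\tfrac12\int_0^1F(t)^2dt .$$
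By Cauchy–Schwarz, for $0<t_0<1$,
$$Z(U)=\int_0^1\frac{F(t)}{2\sqrt t}\,dt\le\sqrt{t_0}+\Big(\tfrac12M(U^+)\ln\tfrac1{t_0}\Big)^{1/2}.$$
Taking $t_0=Z(U)^2/4$ gives
$$Z(U^+)\le2M(U^+)\ln\big(4/Z(U^+)\big). \tag{14}$$

**Step 5: Reduction to erasure recursions.** We claim that for some $k_0$, every word $u$ of length $k_0$ satisfies $Z(V^u)<M(W^u)$. By (2), this property passes to extensions. If the claim fails, König's lemma gives an infinite word all of whose prefixes satisfy $M(W^u)\le Z(V^u)$.

At a prefix ending in a plus sign, (13) and (14) give $Z\le2Z^{1+c}\ln(4/Z)$ for $Z=Z(V^u)$. Minus steps do not decrease $Z$. Hence $Z(V^u)$ stays above some $z_0>0$, and the word has infinitely many minus signs.

Since $M(U_\vartheta^u)\ge z_0^2$, we have $\Lambda(u)\to\infty$ uniformly in $\vartheta$. Integrating (12) shows that
$$\frac{M(W^u)}{1-M(W^u)}\cdot\frac{1-M(V^u)}{M(V^u)}\to\infty .$$
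But $M(W^u)\le Z(V^u)\le\sqrt{M(V^u)}$ bounds this ratio by $2/z_0$. This contradiction proves the claim.

Fix $u$ of length $k_0$, and put $x=Z(V^u)$ and $y=M(W^u)$. Let $x_v,y_v$ be their images under the word $v$, where a plus acts as $t\mapsto t^2$ and a minus as $t\mapsto2t-t^2$. By (2),
$$Z(V^{uv})\le x_v<y_v\le M(W^{uv}). \tag{15}$$
The finitely many choices of $u$, and the words shorter than $k_0$, affect only the constants below.

**Step 6: Proof of (8).** In the coordinate $\log(t/(1-t))$, the two maps have derivatives $2/(1+t)$ and $2/(2-t)$, both at least $1$. Two consecutive opposite signs expand by at least $4/3$. This follows from $(1+t)(2-t^2)\le3$ and the symmetry $t\leftrightarrow1-t$.

If $v$ has $j$ sign changes, the distance between $x_v$ and $y_v$ in this coordinate is therefore at least $c(4/3)^{j/2}$. If $uv$ is counted by $\nu_{V,W}(k,D)$, then (15) bounds that distance by $2D$. So $j\le K\log(2D)$, and (8) follows.

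**Step 7: Proof of (9).** Choose $\tau>1$ with $x\le y^\tau$ and $1-y\le(1-x)^\tau$. Both maps preserve these inequalities, since $2-t^\tau\le(2-t)^\tau$ (compare [19, Theorem 2.38]).

Put $\lambda(t)=\log(-\ln(1-t))$. A minus step adds $1$ to $\lambda$, and a plus step subtracts
$$g(t)=-\log\Big(1-\frac{\ln(1+t)}{-\ln(1-t)}\Big).$$
The function $g$ is positive, continuous and strictly decreasing. It is asymptotic to $\log(1/t)$ as $t\to0$, and to $1/\ln(1/(1-t))$ as $t\to1$. The two preserved inequalities near the endpoints, and compactness elsewhere, give $g(x_v)\ge(1+c)g(y_v)$ for all $v$.

Summing over the plus steps,
$$\lambda(x_v)\le(1+c)\lambda(y_v)-cQ(v)+K .$$
Finally, (15) gives $Z(V^{uv})\le2^{\lambda(x_v)}$ and $2^{\lambda(y_v)}\le b(W^{uv})$. ∎

### C. Proof of Theorem 1

One counting lemma remains.

**Lemma 4.** *Let $\alpha\in(0,1/2)$ and $\omega(1-\alpha)<1$. Suppose that $\nu_{U,U'}(k,D)\le K\omega^k\exp(\alpha D/4)$ for all $k\geq0$ and $D\ge1$. Then, for every integer $r\in[\alpha m,m/2]$, at most $K'\binom mr$ words of length $m$ satisfy*
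$$P(w)\ge r,\quad Q(w)\ge r,\quad a(U^w)\le2^r,\quad b(U'^w)\le2^r .$$
*The constant $K'$ depends only on $K$, $\omega$ and $\alpha$.*

*Proof.* Write $w=uv$, where $v$ is the shortest suffix with at least $r$ signs of each kind. Then $v$ has exactly $r$ signs of one kind. By (3), both $a(U^u)$ and $b(U'^u)$ are at most $1+\rho(v)$.

For $|u|=k$, sum the assumed bound over $v$ and apply Lemma 1. This gives at most
$$2K\exp(\alpha/4)K_\alpha\,\omega^k\binom{m-k}r$$
words. Since $\binom{m-k}r\le(1-\alpha)^k\binom mr$, summing over $k$ proves the lemma. ∎

*Proof of Theorem 1.* **Upper bounds.** Let $\alpha=\max\{\beta,\gamma\}$ and $r=\lceil\alpha m\rceil+1$. There are $O(N_\alpha)$ words with fewer than $r$ signs of one kind. By (7), Lemma 4 with $(U,U')=(V,W)$ counts all other words of $\mathbf X$. Its hypothesis holds for every $\omega\in(1,1/(1-\alpha))$, by (8) and
$$\log(k+2)\log(2D)\le\log^2(k+2)+\log^2(2D).$$
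Thus $|\mathbf X|=O(N_\alpha)$.

The sum over $\mathbf R$ does not depend on $\beta$, so take $\beta=\gamma$. The sum is then at most $|\mathbf X|+1=O(N_\gamma)$.

**Lower bounds.** By Lemma 1, there is $D\ge1$ such that $\rho(v)\le D$ for at least half the words of any composition in which both signs have frequency at least $\min\{\beta,\gamma\}/2$. Fix $k$ with $2^kb(V)\ge2D$ and $2^ka(W)\ge2D$.

Consider the words $w=(-)^kv$ with $Q(w)=\lfloor\gamma m\rfloor-c_0$ and $\rho(v)\le D$. There are $\Omega(N_\gamma)$ of them. By (7) they lie in $\mathbf R$, and by (3) they satisfy $b(V^w)\ge1$. Hence $C(V^w)\le1/2$ and $w\in\mathbf X$.

Similarly, there are $\Omega(N_\beta)$ words $w=(+)^kv$ with $P(w)=\lfloor\beta m\rfloor-c_0$ and $\rho(v)\le D$. They lie outside $\mathbf G$ and satisfy $a(W^w)\ge1$. Hence $C(W^w)\ge1/2$ and $w\in\mathbf X$. ∎

## VI. Successive Cancellation Decoding

Wrong decisions on $\mathbf X$ do not matter in themselves, because Bob discards those bits. The next theorem shows that they spread to the tag.

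**Theorem 2.** *In the model of Section IV, every sequence of SC decoders has $\Pr[\hat S=S]\to0$.*

*Proof.* **A subtree near its capacity.** Fix $\alpha$ with $\max\{\beta,\gamma,0.43\}<\alpha<1/2$, and put $\theta=(1-h(\alpha))/4$. Let $u$ be any word of length $o(m)$. By Lemma 2 and conservation of capacity, the number of words of $\mathbf G$ with prefix $u$ is
$$2^{m-|u|}C(V^u)+O(n^{1-3\theta}). \tag{16}$$
Indeed, a word not counted by Lemma 2 either lies in $\mathbf G$ and has capacity at least $1-1/n$, or lies outside $\mathbf G$ and has capacity at most $1/n$. The same estimate holds for $\mathbf R$, with $W$ in place of $V$.

Now take $u=(-)^j$. The channel $V^u$ is a BSC with crossover probability $(1-\delta)/2$, where $\delta=(1-2p)^{2^j}$. Choose the least $j$ with $\delta^2\le n^{-\theta}$. Then $\delta^2>n^{-2\theta}$ and $2^j=O(m)$. Put $\ell=n/2^{j+1}$.

Let $C'=\Theta(\delta^2)$ be the capacity of the BSC with bias $2\delta/(1+\delta^2)$ in place of $\delta$. Then $C(V^{u+})=(1+\delta^2)C'/2$, while $C(W^{u+})=o(\delta^2)$. By (16), the subtree $u+$ carries at least $(1/2-o(1))\ell C'$ tag bits. The subtree $u-$ contains $o(\ell)$ words of $\mathbf F$.

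**What the subtree receives.** Let $x^-,x^+\in\mathbb F_2^\ell$ be the polar transforms of the bits in these two subtrees. At node $u$ the decoder sees $(x^-\oplus x^+\oplus\eta,\ x^+\oplus\eta')$, where $\eta,\eta'$ are independent noise vectors of $V^u$.

Put $s=\eta\oplus\eta'$. The decoder first forms an estimate $\hat x^-$ from $x^-\oplus s$. Let $e=x^-\oplus\hat x^-$. The $t$th LLR passed to node $u+$ is a constant multiple of
$$(-1)^{x_t^+}\big[(-1)^{\eta_t\oplus e_t}+(-1)^{\eta_t'}\big].$$

Condition on $x^-$, $s$ and all decisions made so far. These are independent of $x^+$. The LLR vanishes if $e_t\ne s_t$, and its sign is an independent fair coin if $e_t=s_t=1$. Therefore the subtree $u+$ is decoded from only
$$\ell_0=\#\{t:e_t=s_t=0\}$$
independent uses of the BSC of capacity $C'$.

**The earlier error is dense.** Fix $k$ with $2^k\theta\ge1$. Let $x'$ and $\hat x'$ be the transmitted and estimated vectors at node $u'=(-)^{j+1+k}$. They have length $\ell'=2^{-k}\ell$. This node is decoded first and $C(V^{u'})\le n^{-2}$, so $I(x';\hat x')\le1/n$.

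By (7), $\mathbf R$ contains every word $u'v$ with $Q(v)\le1$. Thus $x'$ is a uniform affine function plus an independent vector, and its coordinates are uniform and pairwise independent. The inequalities of Pinsker and Chebyshev give $|x'\oplus\hat x'|\ge\ell'/3$ with probability $1-o(1)$.

The coordinates of $x'\oplus\hat x'$ are parities of $e$ on disjoint blocks. Hence, with probability $1-o(1)$, we have $|e|\ge\kappa\ell$ for $\kappa=2^{-k}/3$.

**The resulting loss.** The vector $e$ lies in a fixed linear code of size $2^{o(\ell)}$. The bits $s_t$ are independent, with $\Pr[s_t=0]=1/2+o(1)$. Hoeffding's inequality and a union bound over that code give
$$\ell_0\le(1-\kappa+o(1))\,\ell/2$$
with probability $1-o(1)$. Apply (6) with $L=1$ and $t=\kappa\ell C'/4$. Since $\ell C'\to\infty$, the tag bits in the subtree $u+$ are all correct with probability $o(1)$. ∎

## VII. Optimal Decoding

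### A. Decodability Theorems

**Theorem 3.** *In the model of Section IV, suppose that one of the following holds:*

1. *$\gamma>\max\{\beta,0.43\}$;*
2. *$h(q)<2h(p)$ and $\beta=\gamma>\gamma_1$, for a suitable constant $\gamma_1=\gamma_1(p,q)<1/2$.*

*Then $H(S|Y^n)=\Theta(|\mathbf X|)$, and every sequence of decoders has $\Pr[\hat S=S]\to0$.*

**Theorem 4.** *There is $\gamma_0=\gamma_0(p,q)>0$ with the following property. In the model of Section IV, if $h(\gamma)<\beta$ or $\gamma<\gamma_0$, then the optimal decoder has $\Pr[\hat S\ne S]\le n^{-\Omega(1)}$.*

For Theorem 3, we show that the dimension of $\mathcal C(\mathbf F)$ exceeds $nC(V)$ by $\Omega(N_\gamma)$. This excess would be harmless if Bob's uncertainty concerned only the random bits. We first rule that out.

### B. Proof of Theorem 3

**Lemma 5.** *For every $\gamma\in(0,1/2)$, we have $H_p(\mathbf R)=o(N_\gamma)$.*

*Proof.* Theorem 1 for the pair $(V',W)$, together with (5), gives $H_{p'}(\mathbf R)=O(N_\gamma)$. By Lemma 3, the sampling error of $\mathcal C(\mathbf R)$ over $V$ satisfies $\mathbb E|E|=O(N_\gamma)$.

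Choose $\lambda$ with $2\gamma<\lambda<h(\gamma)$. Put $l=\lfloor\lambda m\rfloor$ and $k=m-l$. Write a codeword as
$$X(z,z')=\sum_{|u|=k}\Big(\prod_{j:u_j=-}z_j\Big)f_u(z'),\qquad z\in\mathbb F_2^k,\quad z'\in\mathbb F_2^l .$$
Call $u$ *deep* if $b(W^u)>2m$. If $u$ is deep and $uv\in\mathbf R$, then (3) and (7) give $Q(v)\le\gamma m$. So $f_u$ lies in the Reed–Muller code $\mathrm{RM}(\lfloor\gamma m\rfloor,l)$. This code has rate at most $n^{-c}$ for large $n$, because $\lambda>2\gamma$.

Every translate of an information set of this Reed–Muller code is again an information set. By averaging over translates, there is an information set $J'$ such that $J=\mathbb F_2^k\times J'$ satisfies $\mathbb E|E_J|\le n^{-c}\,\mathbb E|E|$. Describing $E_J$ by its weight and support gives
$$H(X_J|Y^n)=H(X_J|Y^n,\tilde X^n)\le H(E_J)\le\log(n+1)+m\,\mathbb E|E_J|=o(N_\gamma).$$

The restriction $X_J$ determines each $f_u$ on $J'$. It therefore determines $f_u$ completely when $u$ is deep. Apply (5) to the remaining bits, and use conservation of capacity and (8):
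$$\begin{aligned}H(X^n|Y^n,X_J)&\le2^l\sum_{u\text{ not deep}}\big(1-C(V^u)\big)\\&\le2^l\big(\nu_{V,W}(k,2m)+1\big)\le n^{\lambda+o(1)}.\end{aligned}$$
This is also $o(N_\gamma)$. ∎

**Lemma 6.** *Under either hypothesis of Theorem 3, $|\mathbf F|-nC(V)\ge cN_\gamma$ for large $n$.*

*Proof.* By conservation of capacity, $|\mathbf F|-nC(V)=\Sigma_1-\Sigma_2$, where
$$\Sigma_1=\sum_{w\in\mathbf F}\big(1-C(V^w)\big),\qquad\Sigma_2=\sum_{w\notin\mathbf F}C(V^w).$$

**Case 1.** Theorem 1 gives $\Sigma_1=\Omega(N_\gamma)$. Choose $\alpha$ with $\max\{\beta,0.43\}<\alpha<\gamma$. For large $n$, every word outside $\mathbf G$ has $a(V^w)\le n^\alpha$. Those with $b(V^w)>n^\alpha$ contribute $o(1)$ to $\Sigma_2$, and Lemma 2 counts the others. Hence $\Sigma_2\le n^{h(\alpha)+o(1)}=o(N_\gamma)$.

**Case 2.** Here we must compare constants. Let
$$r=\lceil\gamma m\rceil+1,\qquad B=\sum_{j<r}\binom mj .$$
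Write $o^*(1)$ for a quantity whose absolute value has a limit superior, as $m\to\infty$, that tends to zero as $\gamma\uparrow1/2$. Since $\binom mr/B\to(1-2\gamma)/\gamma$, we have $\binom mr=o^*(1)B$.

We claim that, for a fixed channel $U$,
$$\sum_{P(w)<r}C(U^w)=(C(U)+o^*(1))B, \tag{17}$$
and likewise with $Q$ in place of $P$. To see this, take $w=uv$ uniform in $\{P(w)<r\}$, with $|u|=k$ fixed. As $m\to\infty$, we have $P(w)/m\to\gamma$ in probability. So the letters of $u$ become independent, with plus-probability $\gamma$.

By (1) and (3), $|C(U^w)-C(U^u)|\le2^{-D}$ whenever
$$\max\{a(U^u),b(U^u)\}\ge2D\qquad\text{and}\qquad\rho(v)\le D.$$
For $\gamma>0.4$, Lemma 1 bounds the failure probability of the second condition by $K_{0.4}\exp(-D/10)+o(1)$. For uniform $u$, (4) shows that the first condition fails with vanishing probability as $k\to\infty$, and the mean of $C(U^u)$ is $C(U)$. Letting $m\to\infty$, $\gamma\uparrow1/2$, $k\to\infty$ and $D\to\infty$, in that order, proves (17). The argument for $Q$ is identical.

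By (7), all but $(c_0+2)\binom mr$ of the words with $Q(w)<r$ lie in $\mathbf R$. Therefore
$$\Sigma_1\ge(1-C(V)+o^*(1))B .$$

Every word in $\Sigma_2$ has $a(V^w)\le2^r$. Those with $b(V^w)>2^r$ contribute $o(1)$. The rest fall into three classes.

- Those with $Q(w)<r$ number at most $(c_0+2)\binom mr$.
- Those with $P(w),Q(w)\ge r$ number at most $K'\binom mr$, where $K'$ is absolute for $\gamma\ge0.495$. Indeed, interpolating (4) with the trivial bound $2^k$, with weights $1/8$ and $7/8$, gives $\nu_{V,V}(k,D)\le K\,1.97^k\,2^{D/8}$. So Lemma 4 applies with $\alpha=0.495$.
- Those with $P(w)<r$ have $C(W^w)\le2^{-n^\gamma}$. Since $C(V^w)\ge C(W^w)$ for all $w$, they contribute at most $\sum_{P(w)<r}\big(C(V^w)-C(W^w)\big)+o(1)$.

By (17), $\Sigma_2\le(C(V)-C(W)+o^*(1))B$. Consequently
$$\Sigma_1-\Sigma_2\ge\big(2h(p)-h(q)+o^*(1)\big)B .$$
For fixed $\gamma$ close enough to $1/2$, this is at least $cN_\gamma$. ∎

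*Proof of Theorem 3.* Given $S$, the codeword is uniform in a coset of $\mathcal C(\mathbf R)$. Hence
$$H(S|Y^n)=H_p(\mathbf F)-H_p(\mathbf R).$$
We have $H_p(\mathbf F)\ge|\mathbf F|-nC(V)$, and $H_p(\mathbf F)=O(N_\gamma)$ by (5) and Theorem 1. Lemmas 5 and 6 now give $H(S|Y^n)=\Theta(N_\gamma)=\Theta(|\mathbf X|)$.

Put $t=(|\mathbf F|-nC(V))/3$. Given a decoder, list the codewords $x^n$ with
$$\Pr[X^n=x^n\mid Y^n=y^n,\ S=\hat S(y^n)]\ge2^{-t}.$$
The list has at most $2^t$ entries. By Markov's inequality, the probability that $\hat S=S$ but the list misses $X^n$ is at most $H_p(\mathbf R)/t$. Applying (6) to all $|\mathbf F|$ bits,
$$\Pr[\hat S=S]\le H_p(\mathbf R)/t+Kn/t^2+2^{-t}.$$
All three terms vanish, since $t=\Omega(N_\gamma)$ and $h(\gamma)>1/2$. ∎

### C. Proof of Theorem 4

*Proof.* It suffices to analyze the decoder that samples a codeword from the posterior. It returns a wrong tag exactly when the sampling error $E$ of $\mathcal C(\mathbf F)$ lies outside $\mathcal C(\mathbf R)$.

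**Weights.** Suppose the monomial $w$ occurs in a codeword $f$ and divides no other monomial of $f$. Then $f$ sums to $1$ on each of the $2^{P(w)}$ subcubes whose free variables are those of $w$. So $|f|\ge2^{P(w)}$. This has two consequences.

First, a word of $\mathcal C(\mathbf F)\setminus\mathcal C(\mathbf R)$ has such a maximal monomial in $\mathbf G$. By (3), its weight is at least $n^\beta/a(V)$.

Second, for an index set $\mathbf I$, let $\mathbf I_d$ consist of all divisors of the words $w\in\mathbf I$ with $2^{P(w)}\le d$. Every word of $\mathcal C(\mathbf F)$ of weight at most $d$ lies in the subcode $\mathcal C(\mathbf F_d)$.

**One range of weights.** Given the noise $\eta$, the probability that $E=f$ is proportional to the probability of the noise pattern $\eta\oplus f$. Passing to $\mathcal C(\mathbf F_d)$ keeps all words of weight at most $d$ and can only decrease the normalizing sum. Lemma 3 for this subcode and Markov's inequality give
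$$\Pr[d/2<|E|\le d]\le\frac{K\,H_{p+\varepsilon}(\mathbf F_d)}{\varepsilon d}.$$

For $d\ge n^\beta/a(V)$, take $\varepsilon=\varepsilon_0n^\beta/d$ with $\varepsilon_0$ a small constant, so that $p+\varepsilon\le p'$. If $w\in\mathbf G$ and $2^{P(w)}\le d$, the upper bound in (12) gives
$$M(\mathrm{BSC}(p+\varepsilon)^w)\le M(V^w)\exp(K\varepsilon d)\le2^{-n^\beta/2}.$$
The final bound passes to divisors of $w$. By (1) and (5),
$$\Pr[d/2<|E|\le d]\le Kn^{-\beta}\Big(1+\sum_{w\in\mathbf R_d}\big(1-C(V'^w)\big)\Big). \tag{18}$$

**The case $h(\gamma)<\beta$.** By Theorem 1 for $(V',W)$, the sum in (18) is $O(N_\gamma)$. Summing over powers of two $d$ gives an error probability $O(mN_\gamma n^{-\beta})=n^{-\Omega(1)}$.

**The case of small $\gamma$.** If $d\le n^{3/4}$, the words generating $\mathbf R_d$ have $Q(w)\ge m/4$. By (7), and (9) for $(V',W)$, they and their divisors satisfy
$$Z(V'^w)\le Kn^{(1+c)\gamma-c/4},$$
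where $c$ depends only on $p$ and $q$. Theorem 1 for $(V',W)$, with $\beta=\gamma$, shows that only $O(N_\gamma)$ words of $\mathbf R$ have $Z(V'^w)\ge1/n$. So the sum in (18) is $O(1)$ if $h(\gamma)+(1+c)\gamma<c/4$. These values of $d$ contribute $O(mn^{-\beta})$ in total.

For heavier errors, use the whole code and $\varepsilon=n^{-1/2}$. The likelihood ratio of the noise at $p+\varepsilon$ to the noise at $p$ has second moment
$$\Big(1+\frac{\varepsilon^2}{p(1-p)}\Big)^n=O(1).$$
By Cauchy–Schwarz, the optimal test for $V^w$ still errs with probability $O(\sqrt{Z(V^w)})$ at $p+\varepsilon$. By Fano's inequality, $\mathbf G$ then contributes $o(1)$ to (5). Hence $H_{p+\varepsilon}(\mathbf F)=O(N_\gamma)$, and Lemma 3 gives
$$\Pr[|E|>n^{3/4}/2]=O(N_\gamma n^{-1/4}).$$
This is $n^{-\Omega(1)}$ if $h(\gamma)<1/4$. Both conditions on $\gamma$ hold below some $\gamma_0(p,q)>0$. ∎

## VIII. Application: Authentication over BSWC

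In the protocol of [1], Bob decodes the tag and compares it with the hash of the received message. When there is no attack, he accepts exactly when $\hat S=S$. The hash used there includes a uniform additive key, so the tag is uniform. Theorems 2–4 therefore apply directly.

**Corollary 1.** *Run the protocol of [1] with the code of Section IV and tags of length $|\mathbf A|$. The probability that an honest message is accepted tends to*

- *zero with SC decoding;*
- *zero with every decoder, under either hypothesis of Theorem 3;*
- *one with optimal decoding, under either hypothesis of Theorem 4.*

The condition $h(q)<2h(p)$ holds for every $q>p$ once $p\ge0.111$. It also holds for the pair $(p,q)=(0.1,0.3)$ used in [1].

The corollary does not contradict the experiments in [1], whose protocol runs use $n=8192$ and tags of 64 or 101 bits. It shows that their zero error rate cannot be extrapolated to long codes carrying full-length tags. The corollary says nothing about receivers that test a tag without decoding it, an option used with a different code in [20].

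## IX. Conclusion

For fixed binary symmetric channels with $0<p<q<1/2$ and fixed $\beta,\gamma\in(0,1/2)$, the set $\mathbf X$ has order $n^{h(\max\{\beta,\gamma\})}/\sqrt{\log n}$. Although it is a vanishing fraction of the indices, the random bits on it make SC decoding lose a full-length tag. Whether another decoder can recover the tag depends on the thresholds. When $h(q)<2h(p)$, both outcomes occur on the line $\beta=\gamma$: the code is decodable near $0$ and undecodable near $1/2$.

The region between Theorems 3 and 4 remains open. In particular, we have not evaluated $\gamma_0$, so optimal decoding at $\beta=\gamma=0.1$ is not settled. It also remains to find an efficient decoder in the range of Theorem 4, and to analyze short tags.

## References

[1] D. Chen, N. Zhang, N. Cheng, K. Zhang, K. Yang, Z. Qin, and X. Shen, "Multi-message authentication over noisy channel with secure channel codes," arXiv:1708.02888, 2017.

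[2] H. Mahdavifar and A. Vardy, "Achieving the secrecy capacity of wiretap channels using polar codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[3] E. Şaşoğlu and A. Vardy, "A new polar coding scheme for strong security on wiretap channels," in *Proc. IEEE ISIT*, 2013.

[4] T. C. Gulcu and A. Barg, "Achieving secrecy capacity of the wiretap channel and broadcast channel with a confidential component," arXiv:1410.3422.

[5] J. M. Renes, D. Sutter, and S. H. Hassani, "Alignment of polarized sets," arXiv:1411.7925.

[6] H. Mahdavifar and F. Abbasi, "Finite-length analysis of polar secrecy codes for wiretap channels," arXiv:2407.01401.

[7] L. Luzzi and V. Bioglio, "Finite-blocklength performance of polar wiretap codes under a total variation secrecy constraint," arXiv:2603.28109.

[8] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

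[9] S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, "Rate-dependent analysis of the asymptotic behavior of channel polarization," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

[10] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[11] H.-P. Wang and I. Duursma, "Polar code moderate deviation: Recovering the scaling exponent," arXiv:1806.02405.

[12] E. Ordentlich and R. M. Roth, "On the pointwise threshold behavior of the binary erasure polarization subchannels," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

[13] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

[14] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

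[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, and R. Urbanke, "Comparing the bit-MAP and block-MAP decoding thresholds of Reed–Muller codes on BMS channels," in *Proc. IEEE ISIT*, 2016.

[16] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[17] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. IEEE ISIT*, 2016.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[20] D. Chen, S. Jiang, and Z. Qin, "Message authentication code over a wiretap channel," arXiv:1310.3902.
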